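# Sharp gaps between first-eigenvalue optimization in two-phase elasticity and its Hashin–Shtrikman and Voigt reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the first eigenvalue of a body made of two strictly ordered isotropic elastic materials. Inserting the Hashin–Shtrikman upper bound or the Voigt bound into the Rayleigh quotient reduces the homogenized problem to a problem in the density alone. We show that the Hashin–Shtrikman reduction is not exact, and we determine the worst-case ratio of optimal values for both reductions in every dimension $N\ge2$. In the plane, the Hashin–Shtrikman reduction overestimates the optimal eigenvalue by a factor of at most $(3+\sqrt5)/2$, and this constant is sharp. If the bound for a sum of $k$ energies is used instead, the worst-case ratio is $1+\Theta(k^{-1/2})$, so no fixed $k$ gives an exact reduction. The constants are approached on Lipschitz domains with mixed boundary conditions, as the volume of the stiff material and the stiffness of the weak material tend to zero.

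## 1 Introduction

Consider a body $\Omega\subset\mathbb R^N$, clamped on a part $\Gamma_D$ of its boundary and filled with two elastic materials. The materials have Hooke tensors $A_1<A_2$ and mass densities $\rho_1<\rho_2$. We wish to place a volume $\gamma$ of material 2 so that the first eigenvalue is as large as possible. Homogenization replaces a $0$-$1$ design by a density $\theta$ and a tensor field $A^*$ with values in the G-closure $G_\theta$. The supremum over $0$-$1$ designs then equals [1, Section 4.1.6], [2]

$$
\Lambda^*=\sup_{\theta}\ \sup_{A^*\in G_\theta}\ \inf_{u\ne0}\ \frac{\int_\Omega A^*e(u):e(u)\,dx}{\int_\Omega\rho(\theta)|u|^2dx}. \tag{1}
$$

Nishioka [11, Sections 3.4 and 3.5] considers two problems from which $A^*$ has been eliminated. The first uses the Hashin–Shtrikman upper bound:

$$
\Lambda_1^*=\sup_{\theta}\ \inf_{u\ne0}\ \frac{\int_\Omega \max_{A\in G_\theta}Ae(u):e(u)\,dx}{\int_\Omega\rho(\theta)|u|^2dx}. \tag{2}
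$$

It is presented there as a simplified form of (1). The second uses the Voigt bound $A^+(\theta)=(1-\theta)A_1+\theta A_2$:

$$
\Lambda_+^*=\sup_{\theta}\ \inf_{u\ne0}\ \frac{\int_\Omega A^+(\theta)e(u):e(u)\,dx}{\int_\Omega\rho(\theta)|u|^2dx}. \tag{3}
$$

He proves that (3) is pseudo-concave, so that its stationary points are global maximizers, and that $\Lambda_1^*\le\Lambda_+^*$. We determine how far apart the three values can be.

Passing from (1) to (2) exchanges a supremum and an infimum. Such an exchange is valid for compliance [10] and for the first eigenvalue in conductivity [8]. For elastic eigenfrequencies, Allaire, Aubry and Jouve [2] used a saddle-point argument to reduce the admissible composites to sequential laminates. Tyburec, Stingl and Ma [14] recently compared Voigt and Hashin–Shtrikman models of planar compliance minimization. They show that the latter model is exact for one load and point out that it is generally not tight for several loads. We know of no earlier result on the size of the gap between (1) and (2).

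Our main result gives the best constants comparing (1), (2) and (3) for strictly ordered isotropic phases in every dimension $N\ge2$. For $N=2$, let $\nu\in(-1,1)$ be the planar Poisson ratio of material 2. Taking suprema over Lipschitz domains, clamped parts, volumes and weak materials, we obtain

$$
\sup\frac{\Lambda_1^*}{\Lambda^*}=\frac{3+\sqrt5}{2},\qquad
\sup\frac{\Lambda_+^*}{\Lambda^*}=\max\Big\{\frac2{1-\nu},\frac4{1+\nu}\Big\},\qquad
\sup\frac{\Lambda_+^*}{\Lambda_1^*}=\frac2{1-|\nu|}.
$$

In particular, (2) is not the relaxation of the design problem. It lets every displacement choose its own laminate, whereas an actual design must resist all displacements with the same laminate. The defect persists if any fixed number of displacements are required to share a laminate. The pseudo-concavity theorems of [11] are not affected.

The upper bound for (2) comes from Gaussian combinations of displacements. This device, and the averaging over rotations that shows it to be optimal, are borrowed from the little Grothendieck inequality (see [12]). The main work is to turn the extremal Gaussian configuration into an eigenvalue problem in which every point of the domain is open to design. We connect heavy blocks to test cells by thin levers. Realizing prescribed linear constraints by networks of bars is an idea from [7, 9]. Here we need estimates that hold uniformly over all designs.

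Section 2 states the main theorems, proves the upper bounds and evaluates the constants. Section 3 constructs the domains that prove sharpness.

### Notation

- $\mathbb S$ is the space of symmetric $N\times N$ matrices, and $D=N(N+1)/2$ is its dimension.
- $p\odot n=(p\otimes n+n\otimes p)/2$ and $e(u)=(\nabla u+\nabla u^\top)/2$. A rigid motion is an affine field with zero strain.
- For a tuple $\xi=(\xi_1,\dots,\xi_k)\in\mathbb S^k$ and a positive semidefinite tensor $T$, we write $|\xi|_T^2=\sum_lT\xi_l:\xi_l$. The Euclidean norm is $|\xi|$.
- Linear operations act on tuples componentwise. For a $k\times M$ matrix $X$ and an $M$-tuple $\xi$, the $k$-tuple $X\xi$ has components $\sum_jX_{lj}\xi_j$.
- A Gaussian matrix has independent standard normal entries.
- $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$. Integrals without a domain are over $\Omega$.

## 2 Gaps between the relaxed and reduced problems

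### 2.1 Preliminary results on laminates

**Assumption 1.** The set $\Omega\subset\mathbb R^N$, $N\ge2$, is open, bounded, connected and Lipschitz, and $\Gamma_D\subset\partial\Omega$ has positive surface measure. We have $0<\gamma<|\Omega|$, $0<\rho_1<\rho_2$, and

$$
A_i\xi=2\mu_i\xi+\Big(\kappa_i-\frac{2\mu_i}N\Big)(\operatorname{tr}\xi)I,\qquad 0<\mu_1<\mu_2,\quad 0<\kappa_1<\kappa_2 .
$$

Let $V_D=\{u\in H^1(\Omega)^N\mid u=0\text{ on }\Gamma_D\}$ and $\rho(\theta)=(1-\theta)\rho_1+\theta\rho_2$. A density is admissible if $0\le\theta\le1$ and $\int\theta=\gamma$. We denote the infimum in (1), taken over $V_D\setminus\{0\}$, by $\lambda_1(\theta,A^*)$.

**Definition 2** (relaxed and reduced values). For an admissible $\theta$, let $\Lambda(\theta)$ be the supremum of $\lambda_1(\theta,A^*)$ over measurable fields with $A^*(x)\in G_{\theta(x)}$ a.e. Let $\Lambda_+(\theta)=\lambda_1(\theta,A^+(\theta))$. For $k\ge1$, set

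$$
F(\theta,\xi)=\max_{A\in G_\theta}|\xi|_A^2,\qquad
\Lambda_k(\theta)=\inf_{u\in V_D^k\setminus\{0\}}\frac{\int F(\theta,e(u))}{\int\rho(\theta)|u|^2}. \tag{4}
$$

A star denotes the supremum over admissible densities.

This notation agrees with (1)–(3). The definitions and the Voigt bound give

$$
\Lambda(\theta)\le\Lambda_k(\theta)\le\Lambda_1(\theta)\le\Lambda_+(\theta). \tag{5}
$$

For a unit vector $n$, define a tensor $T_n$, and then a function $w$ on tuples of any length, by

$$
T_n\xi:\xi=\min_{p\in\mathbb R^N}|\xi+p\odot n|_{A_2}^2\quad(\xi\in\mathbb S),\qquad w(\xi)=\max_{|n|=1}|\xi|^2_{T_n}. \tag{6}
$$

We have $w\le|\cdot|_{A_2}^2$. Moreover, $\sqrt w$ is a norm, since $T_n\xi=0$ implies $\xi t\cdot t=0$ for all $t\perp n$.

Let $\mathcal T$ be the convex hull of the tensors $T_n$; it is compact. Put $B=(A_1^{-1}-A_2^{-1})^{-1}$ and, for $T\ge0$,

$$
A(\theta,T)=\big(A_2^{-1}+(1-\theta)(B+\theta T)^{-1}\big)^{-1}. \tag{7}
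$$

The next proposition is the only input from homogenization theory in our proofs.

**Proposition 1** (optimal sequential laminates [5]; see also [3], [1, Section 2.3]). *For $\theta\in[0,1]$ and $T\in\mathcal T$, the tensor $A(\theta,T)$ belongs to $G_\theta$. For every finite tuple $\xi$, the maximum defining $F(\theta,\xi)$ is attained by a tensor of this form.*

Write $\Phi(\theta,\xi,\eta)=|\xi-(1-\theta)\eta|_{A_2}^2+(1-\theta)|\eta|_B^2$.

**Proposition 2** (variational formulas). *We have $A(\theta,A_2)=A^+(\theta)$ and*

$$
|\xi|^2_{A(\theta,T)}=\min_\eta\big\{\Phi(\theta,\xi,\eta)+\theta(1-\theta)|\eta|_T^2\big\}, \tag{8}
$$

$$
F(\theta,\xi)=\min_\eta\big\{\Phi(\theta,\xi,\eta)+\theta(1-\theta)w(\eta)\big\}\ \ge\ \theta\, w(\xi). \tag{9}
$$

*Proof.* The first identity is a scalar computation on spherical and on deviatoric matrices. Formula (8) is the usual formula for the infimal convolution of two quadratic forms. Its bracket is convex in $\eta$ and affine in $T$. Proposition 1 and the minimax theorem therefore give the equality in (9).

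For $\theta>0$, the convexity and homogeneity of $w$ give
$$\theta w(\xi)\le w(\xi-(1-\theta)\eta)+\theta(1-\theta)w(\eta).$$
Since $w\le|\cdot|^2_{A_2}$, the inequality in (9) follows. $\square$

The exchange of supremum and infimum is correct if arbitrarily many displacements are allowed. The argument is a standard one, in the spirit of [2, 10].

**Proposition 3** (exchange with finitely many displacements). *Under Assumption 1, $\Lambda(\theta)=\inf_{M\ge1}\Lambda_M(\theta)$.*

*Proof.* Let $\lambda>\Lambda(\theta)$. The set $\mathcal K$ of measurable maps $T:\Omega\to\mathcal T$ is convex and weak\* compact in $L^\infty$. For $u\in V_D$ and $\eta\in L^2(\Omega;\mathbb S)$, the function

$$
q_{u,\eta}(T)=\int\big[\Phi(\theta,e(u),\eta)+\theta(1-\theta)|\eta|_T^2-\lambda\rho(\theta)|u|^2\big]
$$

is affine and weak\* continuous on $\mathcal K$. For each $T\in\mathcal K$ we have $\lambda_1(\theta,A(\theta,T))<\lambda$. Hence, by (8), some $q_{u,\eta}(T)$ is negative.

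By compactness, finitely many of these functions, $q_1,\dots,q_M$, suffice for all $T$. The compact convex set $\{(q_j(T))_j\mid T\in\mathcal K\}$ thus misses the nonnegative orthant. Separation gives $c_j\ge0$ with $\sum_jc_jq_j<0$ on $\mathcal K$.

Form the tuples $u=(\sqrt{c_j}\,u_j)_j$ and $\eta=(\sqrt{c_j}\,\eta_j)_j$. Choose $T\in\mathcal K$ with $|\eta|_T^2=w(\eta)$ a.e. By (9), $\int F(\theta,e(u))<\lambda\int\rho(\theta)|u|^2$, so $\Lambda_M(\theta)<\lambda$. The reverse inequality is in (5). $\square$

### 2.2 Main theoretical results

Let $X$ be a $k\times D$ Gaussian matrix, and let $\bar T\in\mathcal T$ be the average of $T_n$ over the unit sphere. We define

$$
K_k=\max_{\xi\in\mathbb S^D\setminus\{0\}}\frac{\mathbb E\,w(X\xi)}{k\,w(\xi)},\qquad
K_+=\max_{\xi\in\mathbb S\setminus\{0\}}\frac{|\xi|_{A_2}^2}{|\xi|_{\bar T}^2},\qquad
K_+'=\max_{\xi\in\mathbb S\setminus\{0\}}\frac{|\xi|_{A_2}^2}{w(\xi)}. \tag{10}
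$$

These constants are at least $1$. Apart from $k$, they depend only on $N$ and $A_2$.

**Theorem 4** (upper bounds). *Under Assumption 1, every admissible $\theta$ and every $k\ge1$ satisfy*

$$
\Lambda_k(\theta)\le K_k\Lambda(\theta),\qquad \Lambda_+(\theta)\le K_+\Lambda(\theta),\qquad\Lambda_+(\theta)\le K_+'\Lambda_1(\theta). \tag{11}
$$

*The same inequalities hold for the optimal values.*

*Proof.* Let $\eta\in\mathbb S^M$, where we may assume $M\ge D$ by adding zeros, and let $X$ be a $k\times M$ Gaussian matrix. Replacing $\eta$ by $O\eta$ with $O$ orthogonal changes neither $w(\eta)$ nor the law of $X\eta$. A suitable $O$ makes $\eta_j=0$ for $j>D$. Hence $\mathbb E\,w(X\eta)\le kK_kw(\eta)$.

Given $\xi\in\mathbb S^M$, let $\eta$ attain the minimum in (9). Using $X\eta$ as a competitor for $X\xi$, we get

$$
\mathbb E\,F(\theta,X\xi)\le k\,\Phi(\theta,\xi,\eta)+kK_k\,\theta(1-\theta)w(\eta)\le kK_kF(\theta,\xi).
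$$

For $u\in V_D^M$ we also have $\mathbb E|Xu|^2=k|u|^2$. Taking expectations in
$$\Lambda_k(\theta)\int\rho(\theta)|Xu|^2\le\int F(\theta,e(Xu))$$
gives $\Lambda_k(\theta)\le K_k\Lambda_M(\theta)$. Proposition 3 now yields the first inequality.

Since $A_2\le K_+\bar T$, formula (8) gives $A^+(\theta)\le K_+A(\theta,\bar T)$. This proves the second inequality. Likewise, (8) and (9) give $A^+(\theta)\xi:\xi\le K_+'F(\theta,\xi)$ for $\xi\in\mathbb S$, which proves the third. $\square$

**Theorem 5** (sharpness). *Fix $N\ge2$, $A_2$, $\rho_1$, $\rho_2$ and $k\ge1$. Let $(R,K)$ be any one of the pairs*

$$
(\Lambda_k^*/\Lambda^*,\,K_k),\qquad(\Lambda_+^*/\Lambda^*,\,K_+),\qquad(\Lambda_+^*/\Lambda_1^*,\,K_+').
$$

*For every $\varepsilon>0$ there are $\Omega$ and $\Gamma_D$ as in Assumption 1 such that, with $A_1=\gamma^2A_2$, we have $R>K-\varepsilon$ for all sufficiently small $\gamma$.*

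The proof occupies Section 3. We first evaluate the constants.

**Proposition 6** (values of the constants).

(i) *For $N=2$, the constant $K_k$ does not depend on $A_2$, and $K_1=(3+\sqrt5)/2$.*

(ii) *For $N\ge2$ there is $c=c(N,A_2)>0$ such that $1+c/\sqrt k\le K_k\le1+\sqrt{D(D+1)/k}$ for all $k\ge1$.*

(iii) *With $\alpha=2(N-1)\mu_2/(N\kappa_2+2(N-1)\mu_2)$,*
$$K_+=\max\Big\{\frac1\alpha,\ \frac{D-1}{D-N-\alpha}\Big\}.$$
*There is a nonzero $\xi\in\mathbb S^D$ with $|\xi|^2_{A_2}=K_+w(\xi)$.*

(iv) *For $N=2$ and $\nu=(\kappa_2-\mu_2)/(\kappa_2+\mu_2)$, we have $K_+=\max\{2/(1-\nu),4/(1+\nu)\}$ and $K_+'=2/(1-|\nu|)$.*

*Proof.* (i) In the plane, $T_n\xi:\xi=E(\xi t\cdot t)^2$, where $t\perp n$ is a unit vector and $E=4\kappa_2\mu_2/(\kappa_2+\mu_2)$. For $\xi\in\mathbb S^3$, put $v(t)=(\xi_jt\cdot t)_j\in\mathbb R^3$. Then
$$w(\xi)=E\max_t|v(t)|^2,\qquad w(X\xi)=E\max_t|Xv(t)|^2.$$
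Normalize $\xi$ so that $\max_t|v(t)|=1$.

With $t=(\cos(\psi/2),\sin(\psi/2))$, the curve $v$ has the form $v_0+v_1\cos\psi+v_2\sin\psi$. It therefore lies in the intersection of an affine plane with the unit ball. This intersection is a disc bounded by a circle

$$
\psi\mapsto f_0\cos s+(f_1\cos\psi+f_2\sin\psi)\sin s ,
$$

with $f_0,f_1,f_2$ orthonormal and $0\le s\le\pi/2$. The convex function $|Xv|^2$ attains its maximum over the disc on this circle. The vectors $X_j=Xf_j$ are independent standard Gaussian vectors in $\mathbb R^k$.

Conversely, for the tuple
$$\xi=\Big(\cos s\,I,\ \ \sin s\begin{pmatrix}1&0\\0&-1\end{pmatrix},\ \ \sin s\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big),$$
the curve $v$ is exactly such a circle. Consequently,

$$
K_k=\max_{0\le s\le\pi/2}\ \frac1k\,\mathbb E\max_\psi\big|X_0\cos s+(X_1\cos\psi+X_2\sin\psi)\sin s\big|^2 . \tag{12}
$$

For $k=1$ the inner maximum is $\big(|X_0|\cos s+(X_1^2+X_2^2)^{1/2}\sin s\big)^2$. Since $\mathbb E|X_0|=\sqrt{2/\pi}$ and $\mathbb E(X_1^2+X_2^2)^{1/2}=\sqrt{\pi/2}$, its expectation is
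$$\cos^2s+2\cos s\sin s+2\sin^2s .$$
The maximum over $s$ is the largest eigenvalue of $\begin{pmatrix}1&1\\1&2\end{pmatrix}$, namely $(3+\sqrt5)/2$.

(ii) We have $w(X\xi)\le(k+|X^\top X-kI|)\,w(\xi)$ and $\mathbb E|X^\top X-kI|^2=D(D+1)k$. This gives the upper bound.

For the lower bound, let $\xi$ be an orthonormal basis of $\mathbb S$. By isotropy, $|\xi|^2_{T_n}=w(\xi)$ for every $n$. Choose $n,n'$ with $T_n\ne T_{n'}$, and put $Y=|X\xi|^2_{T_n}-|X\xi|^2_{T_{n'}}$. Then $\mathbb E\,w(X\xi)\ge kw(\xi)+\frac12\mathbb E|Y|$. The variable $Y$ is a sum of $k$ independent copies of a centered, nondegenerate variable with finite fourth moment. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c\sqrt k$.

(iii) The tensor $A_2^{-1}T_n$ is a projection of rank $D-N$. Thus the isotropic tensor $A_2^{-1}\bar T$ has trace $D-N$. Minimizing in (6) with $\xi=I$ shows that its eigenvalue on spherical matrices is $\alpha$. Its eigenvalue on deviatoric matrices is therefore $(D-N-\alpha)/(D-1)$, and the formula follows.

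Let $\xi$ be an orthonormal basis of whichever of these two subspaces has the smaller eigenvalue, padded with zeros. Then $|\xi|^2_{T_n}$ does not depend on $n$, so $w(\xi)=|\xi|_{\bar T}^2=|\xi|^2_{A_2}/K_+$.

(iv) The first formula is (iii) with $\alpha=(1-\nu)/2$. If $\xi\in\mathbb S$ has eigenvalues $a\pm b$, then $|\xi|^2_{A_2}=4\kappa_2a^2+4\mu_2b^2$ and $w(\xi)=E(|a|+|b|)^2$. Hence $K_+'=4\max\{\kappa_2,\mu_2\}/E=2/(1-|\nu|)$. $\square$

**Remark 1.** By [11], a stationary point $\theta$ of (3) is a global maximizer of (3). The proof of Theorem 4 then shows that the explicit laminate field $A(\theta,\bar T)$ has first eigenvalue at least $\Lambda^*/K_+$.

## 3 Sharpness: design domains made of levers

### 3.1 Basics of the vanishing volume limit

We first bound the optimal values on a fixed domain as $\gamma\to0$. The upper bounds must cover densities that concentrate on small sets. They are analogues, for several displacements, of the vanishing mass estimates for compliance in [4, 6]. We prove them directly by the localization technique of H-measures [13].

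**Proposition 7** (bounds for small volume). *Fix $\Omega$, $\Gamma_D$, $A_2$, $\rho_1$ and $\rho_2$. Let $A_1=\gamma^2A_2$ and $\gamma\to0$.*

(i) *Let $U=(U_1,\dots,U_d)$ be a tuple of smooth fields on $\mathbb R^N$ that vanish near $\overline{\Gamma_D}$, with $\int|U|^2>0$. Put $a=\max_{\overline\Omega}w(e(U))$ and $a_1=\max_{\overline\Omega}\sum_lw(e(U_l))$. Then*

$$
\limsup\frac{\Lambda^*}\gamma\le\frac a{\rho_1\int|U|^2},\qquad\limsup\frac{\Lambda_1^*}\gamma\le\frac {a_1}{\rho_1\int|U|^2}.
$$

(ii) *Let $m\ge0$ be bounded, and suppose that $\int|u|^2\le\int m\,w(e(u))$ for all $u\in V_D^k$. Then*
$$\liminf\frac{\Lambda_k^*}\gamma\ge\frac1{\rho_1\int m}.$$
*The same bound holds for $\Lambda_+^*$ if $\int|u|^2\le\int m|e(u)|_{A_2}^2$ for all $u\in V_D$.*

*Proof.* (i) Fix $\varepsilon\in(0,1)$. Choose finitely many $\psi_j\in C_c^\infty(\mathbb R^N)$ with $\sum_j\psi_j^2=1$ on $\overline\Omega$, and values $\xi^j$ taken by $e(U)$ on $\overline\Omega$, with the following two properties:

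- $|e(U)-\xi^j|_{A_2}\le\varepsilon$ on $\operatorname{supp}\psi_j$;
- $\xi^j=0$ if $\operatorname{supp}\psi_j$ meets $\overline{\Gamma_D}$.

Embed $\overline\Omega$ in a large flat torus $\mathbb T$. Extend an admissible $\theta$ by zero and put $f_j=\psi_j\theta$. Then $\int_{\mathbb T}|f_j|\le\gamma$ and $\int_{\mathbb T}f_j^2\le\gamma$. All estimates below are uniform in $\theta$.

For a frequency $q\ne0$, let $p^j(q)$ be the tuple of minimizers in (6) for $\xi^j$ and $n=q/|q|$. It is bounded and odd in $q$. Define a real tuple $v_j$ of $H^1$ fields on $\mathbb T$ by
$$\hat v_j(0)=0,\qquad \hat v_j(q)=\frac{\hat f_j(q)\,p^j(q)}{\mathrm i|q|}.$$
Parseval's identity gives

$$
\int_{\mathbb T}|f_j\xi^j+e(v_j)|^2_{A_2}\le a\int_{\mathbb T}f_j^2+O(\gamma^2).
$$

Splitting the frequencies at $|q|=r\ge1$ gives $\|v_j\|_{L^2}^2\le C(\gamma^2r^N+\gamma r^{-2})$. Hence $\|v_j\|^2_{L^2}=o(\gamma)$.

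Since $v_j=0$ when $\xi^j=0$, the tuple $v=\sum_j\psi_jv_j$ belongs to $V_D^d$. On $\Omega$ we have

$$
\theta e(U)+e(v)=\sum_j\psi_j\big(f_j\xi^j+e(v_j)\big)+\theta\sum_j\psi_j^2\big(e(U)-\xi^j\big)+\sum_jv_j\odot\nabla\psi_j .
$$

We apply the Cauchy–Schwarz inequality to the first sum. The other two terms have $L^2$ norms at most $\varepsilon\sqrt\gamma$ and $o(\sqrt\gamma)$, measured with $|\cdot|_{A_2}$. Therefore

$$
\int|\theta e(U)+e(v)|^2_{A_2}\le a\int\theta^2+\big((2\sqrt a+1)\varepsilon+o(1)\big)\gamma .
$$

Now take $\xi=e(U+v)$ and $\eta=e(U)$ in (9). Then $\xi-(1-\theta)\eta=\theta e(U)+e(v)$, and $B=O(\gamma^2)$. Thus

$$
\int F(\theta,e(U+v))\le a\int\theta^2+a\int\theta(1-\theta)+\big((2\sqrt a+1)\varepsilon+o(1)\big)\gamma .
$$

The first two terms add up to $a\gamma$. Moreover, $\int\rho(\theta)|U+v|^2\ge\rho_1\int|U|^2-o(1)$. Since $\Lambda(\theta)\le\Lambda_d(\theta)$ and $\varepsilon$ is arbitrary, the first bound follows.

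For the second bound, apply (9) to each $U_l+v_l$ separately and add the results. The coefficient of $\int\theta(1-\theta)$ becomes $a_1\ge a$. We conclude from
$$\Lambda_1(\theta)\int\rho(\theta)|U+v|^2\le\sum_l\int F(\theta,e(U_l+v_l)).$$

(ii) The density $\theta=\gamma m/\int m$ is admissible for small $\gamma$, and $\rho(\theta)\to\rho_1$ uniformly. Use $F(\theta,\xi)\ge\theta w(\xi)$ in the first case and $A^+(\theta)\ge\theta A_2$ in the second. $\square$

The weights $m$ will be obtained by duality.

**Proposition 8** (weights from pointwise bounds). *Let $\ell\in V_D^*$ and $s>0$. Suppose that $|\ell(u)|\le s$ whenever $u\in V_D$ and $|e(u)|\le1$ a.e. Then there is a nonnegative $m\in L^2(\Omega)$ with $\int m\le4s^2$ such that $\ell(u)^2\le\int m|e(u)|^2$ for all $u\in V_D$.*

*Proof.* By Korn's inequality, $e(V_D)$ is closed in $L^2(\Omega;\mathbb S)$, and $\ell(u)=\int\sigma_0:e(u)$ for some $\sigma_0\in L^2$. Let $Z$ be the orthogonal complement of $e(V_D)$.

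By the Hahn–Banach theorem, the $L^1$ distance from $\sigma_0$ to $Z$ is the supremum of $\int\sigma_0:\zeta$ over all $\zeta\perp Z$ with $|\zeta|\le1$. Such a $\zeta$ belongs to $e(V_D)$, so the distance is at most $s$. Choose $\sigma\in\sigma_0+Z$ with $\int|\sigma|\le2s$. By the Cauchy–Schwarz inequality, $m=2s|\sigma|$ has the required properties. $\square$

### 3.2 Construction of the domains

The next theorem realizes any suitable finite family of linear strain laws in a single domain.

**Theorem 9** (realization of strain laws). *Let $d$ be a positive multiple of $D$, and let $S_1,\dots,S_J:\mathbb R^d\to\mathbb S$ be linear. Let $W$ be the square of a norm on $\mathbb S^k$, and suppose that, for some $\beta>0$,*

$$
\frac1J\sum_{i=1}^JW(S_iz_1,\dots,S_iz_k)\ge\beta\sum_{l=1}^k|z_l|^2\qquad(z_1,\dots,z_k\in\mathbb R^d). \tag{13}
$$

*For every $\varepsilon\in(0,1)$ there are $\Omega$ and $\Gamma_D$ as in Assumption 1, a bounded weight $m\ge0$, and smooth fields $U=(U_1,\dots,U_d)$ vanishing near $\overline{\Gamma_D}$, such that:*

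(a) *$\int|u|^2\le\int m\,W(e(u))$ for all $u\in V_D^k$;*

(b) *$d\beta\int m\le(1+\varepsilon)\int|U|^2$;*

(c) *for every $x\in\overline\Omega$ there are $i$ and $\tau\in[0,1]$ with $|e(U)(x)-\tau(S_i\mathbf e_1,\dots,S_i\mathbf e_d)|\le\varepsilon$.*

*Proof.* We use two small parameters: first $\delta$, the reciprocal of an integer, and then the thickness $h$. Put $L=h^{-3/4}$. Constants $c$ are independent of $\delta$ and $h$. Constants $C$ may depend on $\delta$ but not on $h$.

We use Korn's inequality in the following form. Let $Y$ be a bounded convex open set, let $2\le p<\infty$, and let $\Pi_Y$ be the $L^2(Y)$ projection onto rigid motions. If $u\in H^1(Y)^N$ and $e(u)\in L^p$, then
$$\|u-\Pi_Yu\|_{W^{1,p}(Y)}\le c_{Y,p}\|e(u)\|_{L^p(Y)}.$$
For $p=2N$, Morrey's inequality turns this into a bound in $C^{1/2}(\overline Y)$.

**Step 1: trees of bars.** Take $d/D+J$ disjoint closed unit cubes. The first $d/D$ cubes are the *blocks*, with union $P$. The others are the *cells* $Q_1,\dots,Q_J$, with centers $x_1,\dots,x_J$. The fields on $P$ that are rigid on each block form a space of dimension $d$. We parametrize it by a linear map $z\mapsto r_z$ with $\int_P|r_z|^2=|z|^2$.

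Mark the points of $\partial Q_i$ that belong to the grid of mesh $\delta$ through the vertices of $Q_i$. At each marked point $x$, choose an orthonormal basis of $\mathbb R^N$ whose vectors all have negative inner product with one outer normal to $Q_i$ at $x$.

For each vector $t$ of this basis, we draw a tree of straight *bars*, oriented toward the root $x$. The tree has $d$ leaves, $D$ of them on the boundary of each block. Every other vertex has one outgoing bar. It is a *bend* if it has one incoming bar, and an *adder* if it has two. We require the following.

1. The bar ending at $x$ has direction $t$ and length at most $\delta$. It starts at a bend, called the *last bend*. Each bar starting at a leaf ends at a bend, called a *first bend*.
2. If the leaves are $y_j$ and their bars have unit directions $t_j$, the $d$ functionals $z\mapsto t_j\cdot r_z(y_j)$ are linearly independent.
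3. The bars at a bend or an adder are pairwise nonparallel. The three bars at an adder are coplanar.
4. Bars meet the cubes only at leaves and roots. Two bars, from the same tree or from different trees, meet only at a common vertex. As an exception, for $N=2$ two bars may cross transversally at a point interior to both and lying on no third bar.

Condition 2 can be met because a rigid motion vanishes if its components in all outward directions vanish on the faces of a cube. The condition is open, so all leaves can be taken distinct. To meet the other conditions, first draw short bars at the leaves and roots, and $d-1$ small planar tripods for each tree. Then join them by polygonal lines in general position in the connected complement of the cubes.

**Step 2: levers and signals.** Let $y$ be a bend with incoming direction $t$ and outgoing direction $t'$. Given a real number $g$, called the *gain*, we add a bar of length $\ell_0$ that ends at $y$ and has direction

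$$
t''=\frac{t'-gt}{|t'-gt|}.
$$

We call this bar a *strut*, and its starting point an *anchor*. Since $t''\ne t$ and $t''\ne-t'$, the strut does not overlap the other two bars at $y$. We fix $\ell_0\le\delta$ so small that the balls of radius $2\ell_0$ about the bends are disjoint and meet no cube and no other bar.

Every bend or adder now has two nonparallel incoming bars $b_1,b_2$ and an outgoing bar $b$. Their directions satisfy $t_b=g_1t_{b_1}+g_2t_{b_2}$ for unique numbers $g_1,g_2$. We assign to each bar a linear functional $\sigma_b$ on $\mathbb R^d$, its *signal*:

- a bar starting at a leaf $y_j$ has signal $t_j\cdot r_z(y_j)$;
- a strut has signal $0$;
- an outgoing bar has signal $g_1\sigma_{b_1}+g_2\sigma_{b_2}$.

Thus a bend multiplies the signal by its gain, and an adder combines two signals with nonzero coefficients.

Give gain $1$ to all bends other than the first and last ones. By condition 2, we can choose the gains of the first bends so that the signal entering the last bend is $t\cdot(S_iz)(x-x_i)$. Give the last bend the gain $1/L$. The bar $b$ that ends at $x\in\partial Q_i$ with direction $t$ then satisfies

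$$
L\sigma_b(z)=t\cdot(S_iz)(x-x_i). \tag{14}
$$

Only the struts at the last bends depend on $h$. As $h\to0$, each tends to the backward prolongation of the outgoing bar. Hence the angles between bars at a common vertex stay bounded below, and the coefficients $g_1,g_2$ stay bounded.

**Step 3: the domain.** Let $\Omega'$ be the union of the open $h$-neighborhoods of all bars, including the struts. Let $\Omega$ be the union of $\Omega'$ and the open cubes. Let $\Gamma_D$ consist of the hemispherical caps of $\partial\Omega$ at the anchors.

The set $\Omega$ is a connected finite union of convex pieces. For small $h$, pieces whose closures have a common point also have a common interior point, because the underlying bars and cubes then have a common point. Locally, $\Omega$ therefore coincides with a set that is star-shaped with respect to a ball. Thus $\Omega$ is Lipschitz.

We claim that

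$$
|\Omega'|\le Ch^{N-1},\qquad\int_{\Omega'}|u|^2\le Ch^{-2}\int_{\Omega'}|e(u)|^2\quad(u\in V_D). \tag{15}
$$

The first bound is clear. For the second, cover the bars by at most $C/h$ subsegments of length $h$ whose $h$-neighborhoods $Y_j$ have bounded overlap. Put $E_j=\|e(u)\|_{L^2(Y_j)}$. By Korn's inequality and scaling, there are rigid motions $R_j$ with
$$\|u-R_j\|_{L^2(Y_j)}\le ChE_j.$$
We can take $R_j=0$ if the segment starts at an anchor.

If two segments meet, then $Y_j\cap Y_{j'}$ contains a ball of radius $h$. Consequently,
$$\sup_\Omega|R_j-R_{j'}|\le Ch^{-N/2}(E_j+E_{j'}).$$
Every segment is joined to an anchor by a chain of at most $C/h$ distinct segments. The Cauchy–Schwarz inequality gives $\sup_\Omega|R_j|^2\le Ch^{-N-1}\int_{\Omega'}|e(u)|^2$. Summing over the sets $Y_j$ proves (15).

**Step 4: fields of bounded strain.** For $u\in V_D$, define $z(u)\in\mathbb R^d$ by requiring that $Lr_{z(u)}$ be the $L^2(P)$ projection of $u$ onto the blockwise rigid fields.

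Suppose that $|e(u)|\le1$, and write $z=z(u)$. By the Korn and Morrey inequalities, $u$ is continuous on $\overline\Omega$, and $|u-Lr_z|\le c$ on $P$. Along a segment in $\Omega$ with unit direction $t$, the function $t\cdot u$ is $1$-Lipschitz, as one sees by mollification. Since $u=0$ on $\Gamma_D$, it follows that $|t''\cdot u|\le\ell_0+h\le2\delta$ on each strut.

Induction from the leaves toward the roots now gives
$$|t_b\cdot u-L\sigma_b(z)|\le C\quad\text{on every bar }b.$$
At a last bend, this error is multiplied by $1/L$, and the strut contributes at most $4\delta$. The final bar contributes at most $\delta$. For small $h$, the error at the root is thus at most $6\delta$. By (14), the field
$$\tilde u(x)=u(x)-(S_iz)(x-x_i)$$
satisfies $|\tilde u|\le6\sqrt N\delta$ at every marked point of $Q_i$.

For vertices $y,y'$ of $Q_i$ we have $|(y-y')\cdot(u(y)-u(y'))|\le|y-y'|^2$. The vertices are marked, so $|(y-y')\cdot(S_iz)(y-y')|\le c$. Using edges and diagonals of two-dimensional faces, we get $|S_iz|\le c$.

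Hence $|e(\tilde u)|\le c$ on $Q_i$. Since $\tilde u$ is bounded at the vertices, the Korn and Morrey inequalities give $\|\tilde u\|_{C^{1/2}(Q_i)}\le c$. Every point of $\partial Q_i$ is within $c\delta$ of a marked point, so $|\tilde u|\le c\sqrt\delta$ on $\partial Q_i$. With the divergence theorem, we conclude that

$$
\Big|\int_{Q_i}e(u)-S_iz(u)\Big|\le c\sqrt\delta,\qquad\|\Pi_{Q_i}u\|_{L^2(Q_i)}\le c . \tag{16}
$$

**Step 5: the weight.** Apply Proposition 8 to each scalar component of the linear maps in (16). We obtain nonnegative weights $m_1,m_2$ with $\int m_1\le c\delta$ and $\int m_2\le c$ such that, for all $u\in V_D$,

$$
\sum_i\Big|\int_{Q_i}e(u)-S_iz(u)\Big|^2\le\int m_1|e(u)|^2,\qquad\sum_i\|\Pi_{Q_i}u\|_{L^2(Q_i)}^2\le\int m_2|e(u)|^2 .
$$

Together with (15) and Korn's inequality on the cubes, this gives

$$
\int|u|^2\le L^2|z(u)|^2+\int m_3|e(u)|^2,\qquad m_3=c+m_2+Ch^{-2}\mathbf 1_{\Omega'}. \tag{17}
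$$

Here $\int m_3\le C+Ch^{N-3}\le C/h=o(L^2)$.

Now let $u\in V_D^k$. We use (13), Jensen's inequality on each cell, and the inequality
$$W(\xi+\eta)\le(1+\sqrt\delta)W(\xi)+(1+1/\sqrt\delta)W(\eta).$$
Since $W$ and $|\cdot|^2$ are comparable, we get

$$
\beta\sum_l|z(u_l)|^2\le\frac{1+\sqrt\delta}J\sum_i\int_{Q_i}W(e(u))+\frac c{\sqrt\delta}\int m_1W(e(u)).
$$

Combining this with (17) proves (a) for a weight $\tilde m\in L^2(\Omega)$ that is bounded below by a positive constant and satisfies
$$\int\tilde m\le(1+c\sqrt\delta)L^2/\beta+C/h.$$
Choose $\delta$, and then $h$, so small that $\int\tilde m\le(1+\varepsilon/3)L^2/\beta$.

It remains to make the weight bounded. We claim that (a) holds for $m=(1+\varepsilon/3)\min\{\tilde m,j\}$ when $j$ is large. Otherwise there are tuples $u^j$, for arbitrarily large $j$, with
$$\int|u^j|^2=1,\qquad\int\min\{\tilde m,j\}\,W(e(u^j))\le(1+\varepsilon/3)^{-1}.$$
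They are bounded in $H^1$, so a subsequence converges weakly in $H^1$ and strongly in $L^2$. By lower semicontinuity and monotone convergence, the limit violates (a) for $\tilde m$. This proves the claim, and

$$
\int m\le(1+\varepsilon)L^2/\beta . \tag{18}
$$

**Step 6: the test fields.** For each $z\in\{\mathbf e_1,\dots,\mathbf e_d\}$ we construct a field $U_z$. Call the vertices, anchors and crossings *nodes*. Attach a rigid motion $R_y$ to each node $y$ as follows.

- At a leaf, $R_y=Lr_z$, extended affinely from the block containing $y$.
- At an anchor, $R_y=0$.
- At a root $y\in\partial Q_i$, $R_y$ is the constant $(S_iz)(y-x_i)$.
- At any other node, $R_y$ is the shortest constant vector with component $L\sigma_b(z)$ along each of the two incoming, or the two crossing, bars $b$.

The coefficients of $R_y$ are bounded by $CL$. By the definition of the signals and (14), we have $t_b\cdot R_y(y)=L\sigma_b(z)$ for every bar $b$ through $y$.

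Let $y,y'$ be consecutive nodes on a bar with direction $t$. Write $x=y+st+x^\perp$ with $x^\perp\perp t$. Put $R=R_{y'}-R_y$ and $R_0(s)=R(y+st)$. The component of a rigid motion along a line is constant on that line, so $t\cdot R_0=0$.

Choose a smooth function $\varphi(s)$, independent of $h$ and $z$, that passes from $0$ to $1$ in the middle third of the segment. Near the segment, set

$$
U_z(x)=R_y(x)+\varphi(s)R(x)-\varphi'(s)\big(R_0(s)\cdot x^\perp\big)t .
$$

Then

$$
e(U_z)=\varphi'\,t\odot\big(R(x)-R_0(s)\big)-\big((\varphi'R_0)'\cdot x^\perp\big)\,t\otimes t .
$$

For $|x^\perp|\le h$, this is bounded by $CLh=Ch^{1/4}$.

Near the blocks, set $U_z=Lr_z$. Near $Q_i$, set $U_z(x)=(S_iz)(x-x_i)$, except within distance $\delta/3$ of a marked point $y$, where we set

$$
U_z(x)=(S_iz)(y-x_i)+\chi(|x-y|)\,(S_iz)(x-y).
$$

Here $\chi:[0,\infty)\to[0,1]$ is smooth, vanishes near $0$, and equals $1$ on $[\delta/4,\infty)$. A logarithmic cutoff makes $\sup_s s|\chi'(s)|$ as small as we wish, independently of $h$ and $z$. Thus $e(U_z)$ is as close as we wish to $\chi\,S_iz$.

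For small $h$, the $2h$-neighborhoods of the segments and cubes overlap only within distance $Ch$ of a common node $y$. There all the formulas reduce to $R_y$. They therefore define a smooth field near $\overline\Omega$ that vanishes near $\overline{\Gamma_D}$, and we extend it to $\mathbb R^N$ with a cutoff.

The tuple $U=(U_{\mathbf e_1},\dots,U_{\mathbf e_d})$ satisfies (c) for small $h$, with $\tau=0$ on the blocks and on $\Omega'$. Finally, $\int|U|^2\ge\int_P|U|^2=dL^2$, so (18) gives (b). $\square$

### 3.3 Sharpness results

*Proof of Theorem 5.* Fix a nonzero $\xi\in\mathbb S^D$ and a multiple $d\ge k$ of $D$. For an orthogonal $d\times d$ matrix $O$, define

$$
S_Oz=\sum_{j=1}^D(Oz)_j\,\xi_j .
$$

For every tensor $T\ge0$ we have $\sum_l|S_O\mathbf e_l|_T^2=|\xi|_T^2$. Hence

$$
w(S_O\mathbf e_1,\dots,S_O\mathbf e_d)=w(\xi). \tag{19}
$$

If $\xi_1$ is the only nonzero component of $\xi$, we also have $\sum_lw(S_O\mathbf e_l)=w(\xi_1)$.

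We take $W$ to be either $w$ on $\mathbb S^k$ or $|\cdot|^2_{A_2}$ on $\mathbb S$; in the latter case $k=1$. With $dO$ the Haar probability measure, put

$$
\beta_d=\min_{\sum_l|z_l|^2=1}\int W(S_Oz_1,\dots,S_Oz_k)\,dO>0 .
$$

The Haar measure is a weak limit of uniform measures on finite lists $O_1,\dots,O_J$. By equicontinuity, the corresponding integrals converge uniformly on the sphere $\sum_l|z_l|^2=1$. Thus, for every $\beta\in(0,\beta_d)$, some finite family $S_i=S_{O_i}$ satisfies (13).

Apply Theorem 9 to this family with a small $\varepsilon$. By (c) and (19), the number $a$ in Proposition 7 is at most $w(\xi)+o(1)$ as $\varepsilon\to0$. Proposition 7, together with (a) and (b), gives

$$
\liminf_{\gamma\to0}\frac{\Lambda_W^*}{\Lambda^*}\ \ge\ \frac{\int|U|^2}{a\int m}\ \ge\ \frac{d\beta}{(1+\varepsilon)(w(\xi)+o(1))}. \tag{20}
$$

Here $\Lambda_W^*$ stands for $\Lambda_k^*$ if $W=w$, and for $\Lambda_+^*$ if $W=|\cdot|_{A_2}^2$. The right-hand side can be made arbitrarily close to $d\beta_d/w(\xi)$. If only $\xi_1$ is nonzero, the same argument with $a_1$ in place of $a$ gives the same bound for $\Lambda_W^*/\Lambda_1^*$.

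For $W=|\cdot|^2_{A_2}$, we have $d\beta_d=|\xi|^2_{A_2}$. The tuple in Proposition 6(iii) then proves the assertion for $K_+$. Taking $\xi=(\xi_1,0,\dots,0)$, with $\xi_1$ a maximizer in the definition of $K'_+$, proves the assertion for $K_+'$.

It remains to treat $W=w$. The integral defining $\beta_d$ is unchanged by a common orthogonal transformation of the vectors $z_l$. It is also unchanged by an orthogonal mixing of the $k$ components. By the singular value decomposition, we may assume that $z_l=\sqrt{\pi_l}\,\mathbf e_l$, with $\pi_l\ge0$ and $\sum_l\pi_l=1$. The integral becomes

$$
\int\max_{|n|=1}\sum_{l=1}^k\pi_l\,|S_O\mathbf e_l|^2_{T_n}\,dO .
$$

This function of $(\pi_l)$ is convex and symmetric, so it is minimized at $\pi_l=1/k$. Therefore

$$
d\beta_d=\frac1k\int w\big(\sqrt d\,S_O\mathbf e_1,\dots,\sqrt d\,S_O\mathbf e_k\big)\,dO .
$$

The first $k$ columns of $O$ can be generated by applying the Gram–Schmidt process to independent standard Gaussian vectors in $\mathbb R^d$. By the law of large numbers, the upper left $D\times k$ block of $\sqrt d\,O$ converges in law to a Gaussian matrix as $d\to\infty$. Since $w$ is continuous and nonnegative,

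$$
\liminf_{d\to\infty}d\beta_d\ge\frac1k\,\mathbb E\,w(X\xi).
$$

Choose $\xi$ to attain $K_k$ in (10), and then take $d$ large. Inequality (20) proves the assertion for $K_k$. $\square$

**Corollary 10** (failure of the Hashin–Shtrikman reduction). *For every $N\ge2$, every $A_2$ and every $k\ge1$, there are data satisfying Assumption 1 with $\Lambda_k^*>\Lambda^*$. For $N=2$, all such data satisfy*
$$\Lambda^*\le\Lambda_1^*\le\frac{3+\sqrt5}2\,\Lambda^*,$$
*and the constant cannot be lowered for any fixed $A_2$.*

*Proof.* Combine (5), Theorems 4 and 5, and Proposition 6(i) and (ii). $\square$

## 4 Conclusion

We determined the worst-case ratios between the homogenized first-eigenvalue problem for two strictly ordered isotropic elastic phases and its Hashin–Shtrikman and Voigt reductions. The Hashin–Shtrikman reduction is only an upper bound, and in the plane its sharp approximation factor is the square of the golden ratio. Sharing one laminate among $k$ displacements reduces the worst-case relative error to order $k^{-1/2}$ but never removes it. The Voigt constant gives an exact limit on the accuracy of the pseudo-concave model of [11] as a bound for the design problem.

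Our examples use high contrast, small volume and intricate domains with mixed boundary conditions. We have not determined the best constants at a fixed contrast, or within the classes of convex or fully clamped domains. For $N\ge3$, the constant $K_1$ is given by the finite-dimensional formula (10), and we have not found its closed form.
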